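\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{From One Fault to Many:\\ Resilience and Efficiency of General Validity Conditions\\ for Byzantine-Tolerant Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A validity condition tells a Byzantine-tolerant aggregation rule where its output must lie, given the honest inputs. The resilience of each relaxed condition has so far required its own geometric argument, and the generic rule for $n$ clients and $t$ faults inspects all $\binom nt$ candidate honest sets. We show that both problems reduce to the case of a single Byzantine client.
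Consider any condition whose valid region is convex, contains the honest inputs, grows with them, and does not depend on the choice of coordinates. Let $q$ be the least number of clients among which one fault can be tolerated. Then the condition is unsatisfiable if $n\le(q-1)t$, and it is satisfiable, without any relaxation, if $n>4(q-1)t$. The rule is deterministic and makes polynomially many black-box calls to a one-fault rule.
Applied to Radon points, this reduction computes centerpoints of depth $n/(4d+4)$ in deterministic polynomial time. Applied to incenters, it gives a universally optimal rule in every norm: each monotone bound on the distance to the honest convex hull that any rule achieves against a fraction $\alpha\le1/2$ of faults is achieved by this one rule against a fraction $\alpha/12$. We also prove a reduction to one fault for conditions based on variances and moments.
\end{abstract}

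\section{Introduction}

In federated learning, a server combines vectors sent by $n$ clients, of which up to $t$ may be \emph{Byzantine} and send anything. A \emph{validity condition} specifies a region $V(H)$, determined by the honest inputs $H$, that must contain the result. The guarantee does not depend on a data distribution or on a particular attack.

The classical choice is convex validity, $V(H)=\Conv(H)$. In $\R^d$ it requires $n>(d+1)t$~\cite{MHVG}, which is too much for large models. Xiang and Vaidya~\cite{XV} therefore allow an input-dependent distance from the hull. Cambus, Melnyk, Milentijevi\'c and Schmid~\cite{CMMS} propose $c$-MEB validity, in which the minimum enclosing ball (MEB) of the honest inputs is enlarged by a factor $c$, and they begin a systematic comparison of such conditions.

Two questions decide whether a condition is practical: how many faults does it tolerate, and can a valid output be found efficiently? For relaxed conditions, the first question has been treated case by case. The second is raised in~\cite{CMMS}, whose MinMax-MEB rule computes a ball for each set of $n-t$ inputs. The generic rule for any other condition has the same exponential cost, since any such set could be the honest one.

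Both questions are much easier for $t=1$. With $q$ clients and one fault, the server has to intersect only $q$ convex sets. The usual way to get more faults from one is to apply the one-fault rule recursively to its own outputs. For a relaxed condition this loses validity, because each level may move further from the honest inputs. Even for convex validity, the recursive algorithm tolerates a fraction of order $1/d^2$ rather than $1/d$~\cite{CEMST,HJ}.

This work gives a reduction without recursion. We run the one-fault rule on committees of $q$ original inputs and return a weighted average of the results. Some committees contain several Byzantine clients, and their results can be arbitrarily bad. We choose the weights so that no client earns much of its influence in the company of any one other client. The average can then be rewritten, for every possible Byzantine set, without using the bad committees.

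\medskip
\noindent\textbf{Our contributions:}
\begin{enumerate}
\item \textbf{The resilience of general validity conditions.} For every monotone, coordinate-free condition with convex valid regions, the number of clients needed to tolerate $t$ faults is determined, up to a factor of $4$, by the number needed to tolerate one (Corollary~\ref{cor:main}). For conditions that depend on coordinates, the same holds among rules that output affine combinations of the inputs.

\item \textbf{A polynomial-time amplification algorithm.} Our main result, Theorem~\ref{thm:amp}, turns a one-fault rule for $q$ clients into a $t$-fault rule for $n>4(q-1)t$ clients. It preserves all monotone validity guarantees of the given rule at once, without knowing what they are. Thus a factor of $4$ in resilience removes the enumeration of subsets.

\item \textbf{Limits of amplification.} The constant $4$ in Theorem~\ref{thm:amp} cannot be lowered below $2$. Without convex regions, or without affine outputs, even two faults may be impossible to tolerate (Section~\ref{sec:lower}).

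\item \textbf{The strongest relaxation of convex validity.} In every norm, the best achievable monotone bound on the distance to $\Conv(H)$ is the largest inradius of a simplex with $\Theta(n/t)$ honest vertices. This holds for every $H$, and one efficient rule attains it (Theorems~\ref{thm:inradius} and~\ref{thm:strongest}). Theorem~\ref{thm:spread} extends the reduction, as an existence result, to bounds such as the standard deviation, which are not monotone.
\end{enumerate}

\section{Background and Related Work}

\noindent\textbf{Validity conditions.}
Civit et al.~\cite{Civit} characterize solvable validity conditions by an intersection property over input configurations. That property still has to be checked for each condition and each pair $(n,t)$. When $V$ is a hull operator, so that $V(V(H))=V(H)$, resilience is governed by the Helly number~\cite{NR,CGWW}, and Levi's theorem~\cite{Levi} bounds the Helly number by the Radon number. This is the closest precedent for our reduction. Its proof is recursive, takes exponential time, and does not apply to relaxed conditions, which are not hull operators.

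For relaxed convex validity, Xiang and Vaidya~\cite{XV} use the inradius of a Euclidean simplex to handle one fault, and obtain partial results for more. For balls, \cite{CMMS} gives $c<\sqrt2$ when $n>2t$. Milentijevi\'c and Schmid~\cite{MS} prove a ball inflation theorem and apply it to approximate agreement. The general rules in these three papers range over all candidate honest sets.

\noindent\textbf{Centerpoints.}
Satisfying convex validity means finding a point of Tukey depth greater than $t$. Iterated Radon points reach depth $\Omega(n/d^2)$ in randomized polynomial time~\cite{CEMST,HJ}, and Miller and Sheehy~\cite{MiSh} reach this depth deterministically in subexponential time. Cherapanamjeri~\cite{Cher} obtained depth $\Omega(n/d)$ in randomized polynomial time, using radial isotropic position. That order of depth is therefore not new. We recover it as one instance of the reduction, and we share with that work the idea of limiting the influence of each point. Dimension-free centerpoint theorems~\cite{ABMT,Ivanov} bound the distance to the hull in terms of the radius of the point set, in Euclidean and uniformly convex spaces. Our bound is optimal for each point set, in any norm.

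\noindent\textbf{Black-box transformations and tools.}
Bucketing~\cite{KHJ} and nearest-neighbor mixing~\cite{NNM} improve the accuracy of a rule that already tolerates many faults. Player simulation~\cite{HM} amplifies one-fault protocols, but needs guarantees that survive composition. Our algorithm uses two known tools: a paving lemma for nonnegative matrices~\cite{BHKW,BT,KS}, and multiplicative weights with step sizes in the style of Garg and K\"onemann~\cite{GK}. We prove the versions that we need.

\section{Model}\label{sec:model}

A server receives $P=(x_1,\dots,x_n)$ with $x_i\in\R^d$. An unknown set $T\subseteq[n]$ of at most $t$ clients is Byzantine, where $1\le t<n$. The honest inputs are $H_T=\{x_i:i\notin T\}$, also written $H$. All guarantees hold for all $P$ and $T$, so the Byzantine clients may know everything and collaborate.

\begin{definition}[Monotone validity condition]\label{def:V}
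A \emph{monotone validity condition} assigns to every nonempty finite set $H\subseteq\R^d$ a closed convex set $V(H)\supseteq H$, such that $H\subseteq H'$ implies $V(H)\subseteq V(H')$. It is \emph{coordinate-free} if $V(gH)=gV(H)$ for every Euclidean isometry $g$. A rule \emph{satisfies $V$ for $(n,t)$} if, on every input, its output lies in $V(H_T)$ for all $|T|\le t$.
\end{definition}

Convex validity and box validity are monotone. So is \emph{$\delta$-relaxed convex validity}, which requires $\dist(y,\Conv H)\le\delta(H)$, for any norm and any function $\delta\ge 0$ that is nondecreasing under inclusion. The enlarged MEB is not monotone in $H$. Its monotone version, which implies $c$-MEB validity, requires the output to lie in the $c$-fold enlargement of \emph{every} ball containing $H$. Intersections of monotone conditions are monotone.

\begin{definition}[One-fault number]
A rule is \emph{affine} if its output lies in the affine hull of its inputs. The \emph{one-fault number} $q(V)$ is the least $q\ge2$ such that an affine rule satisfies $V$ for $(q,1)$. It is $\infty$ if there is no such $q$.
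\end{definition}

For coordinate-free conditions, the restriction to affine rules costs nothing.

\begin{lemma}\label{lem:affine}
Let $V$ be a monotone validity condition.
\begin{enumerate}
\item[(a)] If $V$ is coordinate-free and some rule satisfies it for $(n,t)$, then an affine rule does.
\item[(b)] If an affine rule satisfies $V$ for $(q,1)$, then so does a rule that outputs a convex combination of its inputs.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The reflection $g$ in $\aff(P)$ fixes all inputs, so it preserves every $V(H_T)$. If $y$ is valid, then so is $(y+gy)/2\in\aff(P)$.

(b) Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. If $y=\sum_i s_ix_i$ is valid and $\sum_is_i=1$, output
\[
y'=\frac{\sum_i s_i^+x_i}{\sum_i s_i^+}=\frac{y+\sum_i s_i^-x_i}{1+\sum_i s_i^-}.
\]
Let $j$ be the Byzantine client. If there is none, or if $s_j\le0$, the first expression is a convex combination of honest inputs. If $s_j>0$, the second is a convex combination of $y$ and honest inputs. In both cases $y'\in V(H)$.
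\end{proof}

Part (b) uses only that $V(H)$ is convex and contains $H$.

\section{Necessary conditions for amplification}\label{sec:lower}

We begin with the lower bound on resilience, which is the standard simulation argument~\cite{LSP}. We then show what a converse can and cannot achieve.

\begin{theorem}\label{thm:sim}
If an affine rule satisfies a monotone condition $V$ for $(n,t)$, then $q(V)\le\lceil n/t\rceil$. Equivalently, $n>(q(V)-1)t$.
\end{theorem}
\begin{proof}
Given $\lceil n/t\rceil$ inputs, make between $1$ and $t$ copies of each, $n$ in total, and apply the rule. The copies of any one input are a possible Byzantine set.
\end{proof}

For convex validity this bound is exact. For general conditions it is not.

\begin{theorem}\label{thm:two}
For all $q,t\ge2$ and $n=(q-1)(2t-1)$, there is a monotone condition that an affine rule satisfies for $(q,1)$ and that no rule satisfies for $(n,t)$.
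\end{theorem}
\begin{proof}
Identify $[n]$ with the set $X=\{e_1,\dots,e_n\}$ of unit vectors in $\R^n$. Split it into $q-1$ blocks, each a copy of $\mathbb Z_{2t-1}$. Let $T_i=\{i,i+1,\dots,i+t-1\}$, taken within the block of $i$. For $H\subseteq X$, put
\[
V(H)=\Conv\{e_i:T_i\cap H\ne\emptyset\}.
\]
For all other $H$, let $V(H)$ be the whole space. This is a monotone condition.

Consider $q$ inputs and one fault. If two inputs coincide, output that point. Otherwise, if some input lies outside $X$, output an input from $X$, or any input if there is none. These outputs are valid. In the remaining case, two distinct inputs lie in the same block, and we can name them $i,j$ so that $j\in T_i$. One of the two is honest, so $e_i$ is valid.

Now let the input be all of $X$, with $t$ faults. A valid output has coordinate sum $1$. The choice $T=T_i$ forces its $i$-th coordinate to be $0$ for every $i$, a contradiction.
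\end{proof}

\begin{theorem}\label{thm:hyp}
For every $n\ge3$, there is a monotone condition that a non-affine rule satisfies for $(3,1)$ and that no rule satisfies for $(n,2)$. The same holds with an affine rule if the regions $V(H)$ need not be convex.
\end{theorem}
\begin{proof}
Take unit vectors $X=\{e_1,\dots,e_n\}$ and a further unit vector $e_S$ for each triple $S\subseteq X$. For $H\subseteq X$, put $V(H)=\Conv(H\cup\{e_S:|S\cap H|\ge2\})$. For other $H$, let $V(H)$ be the whole space. On three distinct inputs $S\subseteq X$, the output $e_S$ tolerates one fault. Other inputs are handled as in Theorem~\ref{thm:two}. On the input $X$, each coordinate of the output is forced to be $0$ by some choice of two faults, which is again a contradiction. For the second claim, let $e_S$ be the centroid of $S$ and omit the convex hull.
\end{proof}

\section{Amplification algorithm for general validity conditions}\label{sec:amp}

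Fix the input $P$ and a rule $R$ that maps $q$ vectors to the coefficients of a convex combination. A \emph{committee} is a set $S\subseteq[n]$ of size $q$. On the inputs of $S$, the rule returns a probability vector $s^S\in\R^n$ supported on $S$. Its output is $R(S)=\sum_is^S_ix_i$. For $|T|\le t$, define
\[
Z_T=\Conv\bigl(H_T\cup\{R(S):|S\cap T|=1\}\bigr).
\]
If $R$ satisfies a monotone condition $V$ for $(q,1)$, then $Z_T\subseteq V(H_T)$. It therefore suffices to find a point common to all the sets $Z_T$.

\begin{theorem}[Amplification]\label{thm:amp}
Let $q\ge2$ and $n>4(q-1)t$. For every $R$ and $P$, there is a probability distribution $z$ on committees such that
\[
\sum_Sz_SR(S)\in Z_T\qquad\text{for all }T\text{ with }|T|\le t.
\]
Moreover:
\begin{enumerate}
\item[(a)] For $0<\varepsilon<1$, Algorithm~\ref{alg:amp} returns a point within $\varepsilon\diam(P)$ of every $Z_T$, in every norm. It makes $O(nt^3\log n\log(2t/\varepsilon))$ calls to $R$, with polynomial work per call. If $n>5(q-1)t$, the factor $t^3$ can be replaced by $t$.
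\item[(b)] If the vectors $s^S$ are rational with at most $b$ bits, such a distribution $z$ can be computed exactly, in deterministic time polynomial in $n$ and $b$, counting each call to $R$ as one step.
\end{enumerate}
\end{theorem}

The first step replaces the exponentially many constraints, one for each $T$, by $n(n-1)$ linear inequalities. Given numbers $z_S\ge0$ and an initial weight $\varphi\in\{0,1\}$, put
\[
w_i=\varphi+\sum_Sz_Ss_i^S,\qquad C_{ij}=\sum_{S\ni j}z_Ss^S_i\quad(i\ne j),\qquad W=\sum_iw_i.
\]
Here $w_i$ is the total weight of client $i$, and $C_{ij}$ is the part earned in committees that include $j$. The case $\varphi=1$ is needed only to start the algorithm.

\begin{definition}[Balanced weights]
The weights are \emph{balanced} if $C_{ij}\le w_i/(2t-1)$ for all $i\ne j$.
\end{definition}

\begin{lemma}\label{lem:balanced}
Suppose that the weights are balanced and $W>0$. Let $y=\frac1W\sum_iw_ix_i$. Then, for every $|T|\le t$,
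\[
\dist(y,Z_T)\le\frac{2t\varphi}{W}\diam(P).
\]
In particular, $y\in Z_T$ if $\varphi=0$.
\end{lemma}
\begin{proof}
For $i\in T$, collect the committees whose only Byzantine member is $i$ in the vector
\[
u^i=\varphi e_i+\sum_{S:\,S\cap T=\{i\}}z_Ss^S .
\]
It vanishes on $T\setminus\{i\}$. It also carries more than half of the weight of $i$:
\[
u^i_i\ge w_i-\sum_{j\in T\setminus\{i\}}C_{ij}\ge\frac{t}{2t-1}\,w_i .
\]
Choose $\kappa_i\in[0,(2t-1)/t]$ with $\kappa_iu^i_i=w_i$, and let $r=w-\sum_{i\in T}\kappa_iu^i$. Then $r$ vanishes on $T$. For $j\notin T$, we use balance with the roles of the two clients exchanged. We have $u^i_j\le C_{ji}\le w_j/(2t-1)$, and hence
\[
r_j\ge w_j-t\cdot\frac{2t-1}{t}\cdot\frac{w_j}{2t-1}=0 .
\]
Consequently,
\[
Wy=\sum_{j\notin T}r_jx_j+\sum_{i\in T}\ \sum_{S:\,S\cap T=\{i\}}\kappa_iz_SR(S)+\varphi\sum_{i\in T}\kappa_ix_i,
\]
where the coefficients are nonnegative and add up to $W$. Replacing the points $x_i$ in the last sum by an honest input turns $y$ into a point of $Z_T$. This moves $y$ by at most $2t\varphi\diam(P)/W$.
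\end{proof}

To obtain balance, we must choose a committee before we know which member $R$ will favor. The committee must therefore suit all of its members. The next lemma provides such a committee. It is an algorithmic form of the paving theorem for nonnegative matrices~\cite{BHKW}. The proof follows an argument of K.~Ball (see~\cite{BT}, and~\cite{KS} for digraph colorings), with the Perron vector damped to bound the running time.

\begin{lemma}[Paving]\label{lem:paving}
Let $m\ge1$ be an integer with $n>m(q-1)$, and let $0<\xi\le1$. For every nonnegative $n\times n$ matrix $\gamma$ with zero diagonal, there is a committee $S$ with
\[
\sum_{j\in S}\gamma_{ij}\le\frac{2(1+\xi)}m\sum_{j=1}^n\gamma_{ij}\qquad\text{for all }i\in S .
\]
For rational data, $S$ can be found in time polynomial in the input size and $1/\xi$.
\end{lemma}
\begin{proof}
Scale each nonzero row of $\gamma$ to have sum $1$. Let $\pi$ solve the linear system $\pi=\mathbf 1+\gamma^{\top}\pi/(1+\xi)$. Its Neumann series converges and gives $\pi_i\ge1$ and $\sum_i\pi_i\le2n/\xi$. Give the edge $\{i,j\}$ the weight $\pi_i\gamma_{ij}+\pi_j\gamma_{ji}$. The edges at $i$ weigh at most $(2+\xi)\pi_i$, and all edges together weigh at most $2n/\xi$.

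Partition $[n]$ arbitrarily into $m$ classes, some of which may be empty. Suppose that, for some $i$, the sum of $\gamma_{ij}$ over the class of $i$ exceeds $2(1+\xi)/m$. Then the edges from $i$ into its own class weigh more than $(2+2\xi)\pi_i/m$. The edges from $i$ into some other class weigh at most $(2+\xi)\pi_i/m$. Moving $i$ there lowers the total weight inside classes by at least $\xi/m$. After at most $2nm/\xi^2$ moves, no such $i$ remains. Some class has at least $q$ members, and any $q$ of them form the committee.
\end{proof}

Algorithm~\ref{alg:amp} applies this lemma repeatedly. It penalizes the pairs $(i,j)$ for which the share $C_{ij}/w_i$ is already large.

\begin{algorithm}[t]
\caption{Amplify$(R,\varepsilon)$}\label{alg:amp}
\begin{algorithmic}[1]
\State $m\gets4t$, \ $\xi\gets1/(10t)$, \ $\lambda\gets m\lceil\ln n\rceil/(2\xi)$, \ $\eta\gets\xi/\lambda$
\State $w_i\gets1$ and $C_{ij}\gets0$ for all $i\ne j$
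\While{$\sum_iw_i<2t/\varepsilon$}
\State for $i\ne j$, choose a rational $\gamma_{ij}$ with $e^{\lambda C_{ij}/w_i}\le\gamma_{ij}\le(1+\xi)e^{\lambda C_{ij}/w_i}$
\State find a committee $S$ for $\gamma$ by Lemma~\ref{lem:paving}, and call $R$ to obtain $s^S$
\State let $\zeta$ be the power of two with $\eta/2<\max_i\zeta s_i^S/w_i\le\eta$
\State for each $i\in S$, add $\zeta s_i^S$ to $w_i$ and to $C_{ij}$ for all $j\in S\setminus\{i\}$
\EndWhile
\State \Return $\sum_iw_ix_i\big/\sum_iw_i$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:invariant}
The weights in Algorithm~\ref{alg:amp} are always balanced. If $n>5(q-1)t$, this also holds with the parameters $m=5t$ and $\xi=1/20$.
\end{lemma}
\begin{proof}
The weights have the form above, with $\varphi=1$ and with each iteration adding $\zeta$ to $z_S$. Fix $i$, and put $c_j=C_{ij}/w_i$ and $\Phi=\sum_{j\ne i}e^{\lambda c_j}$. We show by induction that
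\[
\ln\Phi\le M:=\ln n+\tfrac2m(1+\xi)^3\lambda .
\]
Initially $\Phi=n-1$, and $\Phi$ changes only when $i\in S$. In that case let $\tau=\zeta s_i^S/w_i\le\eta$. The new shares are $c_j'=(c_j+\tau\mathbf 1_S(j))/(1+\tau)$. By the choice of $S$ and $\gamma$,
\[
\sum_{j\in S\setminus\{i\}}e^{\lambda c_j}\le\tfrac2m(1+\xi)^2\Phi .
\]
Since $\lambda\tau\le\xi\le1$, we have $e^{\lambda\tau}-1\le(1+\xi)\lambda\tau$. Therefore
\[
\Psi:=\sum_{j\ne i}e^{\lambda(c_j+\tau\mathbf 1_S(j))}\le\Phi\cdot\bigl(1+\tfrac2m(1+\xi)^3\lambda\tau\bigr).
\]
By H\"older's inequality, the new potential satisfies $\Phi'\le n^{\tau/(1+\tau)}\Psi^{1/(1+\tau)}$. Thus $(1+\tau)\ln\Phi'\le\ln\Phi+\tau M\le(1+\tau)M$, which completes the induction.

As $\xi\le1/10$, it follows that
\[
c_j\le\frac M\lambda\le\frac2m\bigl(\xi+(1+\xi)^3\bigr)\le\frac2m(1+5\xi).
\]
The right-hand side is $(2t+1)/(4t^2)$ for the first choice of parameters and $1/(2t)$ for the second. Both are below $1/(2t-1)$.
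\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
Each iteration multiplies $\prod_iw_i$ by more than $1+\eta/2$, and every $w_i$ is below $2t/\varepsilon$ at the start of each iteration. The number of iterations is therefore $O(n\eta^{-1}\log(2t/\varepsilon))$, where $\eta^{-1}=m\lceil\ln n\rceil/(2\xi^2)$. At the end $W\ge2t/\varepsilon$, so Lemmas~\ref{lem:balanced} and~\ref{lem:invariant} give~(a).

For the exact statements, take $\varepsilon$ so small that $W>n$ at the end. Let $\mathcal S$ be the family of committees that were used. Consider the following linear program over probability distributions $z$ on $\mathcal S$:
\begin{equation}\label{eq:lp}
\text{minimize }v\quad\text{subject to}\quad\sum_{S\in\mathcal S}z_Ss_i^S\Bigl(\mathbf 1_S(j)-\frac1{2t-1}\Bigr)\le v\quad\text{for all }i\ne j .
\end{equation}
The step sizes of the algorithm add up to $W-n$, and balance gives $C_{ij}-(w_i-1)/(2t-1)\le1$. The normalized step sizes are thus feasible with $v=1/(W-n)$. Letting $\varepsilon\to0$, we see that the program over all committees has optimum $v\le0$. A solution with $v\le 0$ is balanced with $\varphi=0$, so Lemma~\ref{lem:balanced} gives the main claim.

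Now suppose that the vectors $s^S$ have at most $b$ bits. Apart from nonnegativity, \eqref{eq:lp} has at most $n^2$ constraints. By Cramer's rule for an optimal basic solution, a positive optimum is at least $2^{-B}$, where $B$ is a polynomial in $n$ and $b$ that does not depend on $\mathcal S$. Run the algorithm with $2t/\varepsilon=n+2^B+1$. Then the optimum of~\eqref{eq:lp} is below $2^{-B}$, and hence at most $0$. There are polynomially many iterations. Each step size is a power of two between $\eta/2$ and $2tq\eta/\varepsilon$, so all numbers have polynomial length. Solving~\eqref{eq:lp} proves~(b).
\end{proof}

\begin{corollary}\label{cor:main}
Let $V$ be a monotone validity condition with $q=q(V)<\infty$. No affine rule satisfies $V$ if $n\le(q-1)t$, and some affine rule satisfies $V$ if $n>4(q-1)t$. In particular, if an affine rule satisfies $V$ for a single pair with $t_0/n_0=\alpha$, then $V$ can be satisfied for all pairs with $t/n\le\alpha/4$. For coordinate-free $V$, the word ``affine'' can be omitted.
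\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:affine} with Theorems~\ref{thm:sim} and~\ref{thm:amp}. For the claim about $\alpha$, Theorem~\ref{thm:sim} gives $q-1<1/\alpha$.
\end{proof}

The rule assumed in this corollary may be arbitrarily slow, because we never need to run it. Its existence guarantees that the convex program
\[
\text{find a probability vector }s\text{ on }S\text{ with}\quad\sum_{i\in S}s_ix_i\in\bigcap_{j\in S}V\bigl(\{x_i:i\in S\setminus\{j\}\}\bigr)
\]
is feasible, and any solver for this program can serve as $R$. If the regions are rational polyhedra with polynomial facet complexity and polynomial-time separation, the ellipsoid method solves it exactly in polynomial time~\cite{GLS}. The whole rule is then exact and polynomial. If a solver only comes within distance $\varepsilon'$ of each region, then $Z_T$ lies within $\varepsilon'$ of $V(H_T)$, so errors do not accumulate.

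\section{Amplifying existing one-fault rules}\label{sec:rules}

We apply Theorem~\ref{thm:amp} to two classical constructions, the Radon point and the incenter.

\begin{definition}[Radon point]
Let $\sum_i\alpha_ia_i=0$ and $\sum_i\alpha_i=0$ with $\alpha\ne0$. The corresponding \emph{Radon point} of $a_1,\dots,a_q$ is $\sum_i|\alpha_i|a_i/\|\alpha\|_1$.
\end{definition}

\begin{definition}[Inradius and incenter]
Fix a norm. For a tuple $A=(a_1,\dots,a_k)$ with $k\ge2$, let $h_i$ be the distance from $a_i$ to the affine hull of the other points. If $A$ is affinely independent, its \emph{inradius} is $\rho(A)=(\sum_i1/h_i)^{-1}$ and its \emph{incenter} is $\sum_i(\rho(A)/h_i)a_i$. Otherwise $\rho(A)=0$, and we take a Radon point as the incenter. For a finite set $H$, let $\rho_k(H)$ be the largest inradius of a $k$-tuple of points from $H$.
\end{definition}

A Radon point is a convex combination of the points with $\alpha_i>0$, and also of those with $\alpha_i<0$. It therefore stays in the convex hull when any one point is deleted.

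\begin{theorem}
For rational inputs and $n>4(d+1)t$, convex validity can be satisfied exactly in deterministic time polynomial in the input size. In particular, one can compute in this time a point $y$ such that every closed halfspace containing $y$ contains at least $n/(4d+4)$ inputs.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:amp}(b) with $q=d+2$, computing Radon points by Gaussian elimination. For the second claim take $t=\lceil n/(4d+4)\rceil-1$, and output any input if $t=0$. If a closed halfspace containing $y$ held at most $t$ inputs, deleting them would leave $y$ outside the hull of the rest.
\end{proof}

Deleting a point from a tuple cannot decrease the remaining heights $h_i$, so it cannot decrease the inradius. Hence $\rho_k(H)$ is nonincreasing in $k$. The next lemma shows that the inradius measures the difficulty of one fault. We write $A_{-j}$ for $A$ without $a_j$.

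\begin{lemma}\label{lem:incenter}
In every norm, the incenter of $A$ is within $\rho(A)$ of $\Conv(A_{-j})$ for all $j$. Conversely, every $y\in\R^d$ is at distance at least $\rho(A)/2$ from $\Conv(A_{-j})$ for some $j$.
\end{lemma}
\begin{proof}
The dependent case follows from the property of Radon points. Let $A$ be independent, with inradius $\rho$ and incenter $o$. The barycentric coordinate $\beta_i$ has Lipschitz constant $1/h_i$ on $\aff(A)$, and $\beta_i(o)=\rho/h_i$. Let $p\in\aff(A_{-j})$ be nearest to $a_j$, and put $o'=o+(\rho/h_j)(p-a_j)$. Then $\|o'-o\|=\rho$, so $\beta_i(o')\ge0$ for all $i$. Also $\beta_j(o')=0$. Thus $o'\in\Conv(A_{-j})$.

For the converse, use the Hahn--Banach theorem to extend $\beta_2,\dots,\beta_k$ to affine functions on $\R^d$ with the same Lipschitz constants. Set $\beta_1=1-\sum_{i\ge2}\beta_i$. The $k$ Lipschitz constants add up to at most $2/\rho$, and $\beta_j$ vanishes on $\Conv(A_{-j})$. Hence $1=\sum_j\beta_j(y)\le(2/\rho)\max_j\dist(y,\Conv A_{-j})$.
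\end{proof}

\begin{theorem}\label{thm:inradius}
Let $n>8t$ and $k=\lceil n/(4t)\rceil-1$. In every norm, the amplified incenter rule with $q=k+1$ outputs a point $y$ with
\[
\dist(y,\Conv H)\le\rho_k(H).
\]
\end{theorem}
\begin{proof}
We have $k\ge2$ and $n>4kt$. Suppose that $a_j$ is the only Byzantine input in a committee $A$. By Lemma~\ref{lem:incenter}, the incenter is within $\rho(A)\le\rho(A_{-j})\le\rho_k(H)$ of $\Conv(H)$. By convexity, so is every point of $Z_T$. Apply Theorem~\ref{thm:amp}.
\end{proof}

Each call computes $q$ distances from a point to a flat. For $\ell_1$ and $\ell_\infty$ these are linear programs, so the rule is exact and runs in polynomial time. For $\ell_2$, and for any norm in which these distances can be computed efficiently to high precision, the rule runs in polynomial time with an exponentially small additive error.

\section{Relations between validity conditions}\label{sec:relations}

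We now show that the guarantee of Theorem~\ref{thm:inradius} implies every other achievable monotone relaxation of convex validity. The competing rule need not be affine or efficient.

\begin{theorem}\label{thm:strongest}
Fix a norm, and let $\delta$ be nondecreasing under inclusion. Suppose that some rule satisfies $\delta$-relaxed convex validity for a pair with $t_0/n_0=\alpha\le1/2$. Then
\[
\delta(H)\ge\rho_{2\lceil1/\alpha\rceil}(H)\qquad\text{for every nonempty finite }H .
\]
Consequently, if $t/n\le\alpha/12$, the rule of Theorem~\ref{thm:inradius} satisfies $\delta$-relaxed convex validity for all such $\delta$ simultaneously.
\end{theorem}
\begin{proof}
Let $\ell=\lceil1/\alpha\rceil$, and let $A$ be an $\ell$-tuple from $H$. Run the given rule on $n_0$ inputs, with between $1$ and $t_0$ copies of each point of $A$. Its output is within $\delta(A_{-j})\le\delta(H)$ of each $\Conv(A_{-j})$. Lemma~\ref{lem:incenter} gives $\delta(H)\ge\rho_\ell(H)/2$.

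From an affinely independent $2\ell$-tuple, keep the $\ell$ points with the largest heights. The sum of reciprocal heights drops by at least half. Thus $\rho_\ell(H)\ge2\rho_{2\ell}(H)$, which proves the inequality. Finally, $\ell<1/\alpha+1\le3/(2\alpha)$. So $n\ge12t/\alpha$ implies $n>8\ell t$, and Theorem~\ref{thm:inradius} applies with $k\ge2\ell$.
\end{proof}

The next lemma makes the comparison with familiar conditions explicit.

\begin{lemma}
In every norm, $\rho_k(H)\le\diam(H)/k$, and $\rho_k(H)=0$ if $H$ lies in a flat of dimension at most $k-2$. In the Euclidean norm, if $H$ lies within distance $r$ of a flat $F$ of dimension $j\le k-2$, then $\rho_k(H)\le r/(k-1-j)$.
\end{lemma}
\begin{proof}
The first two claims hold because $h_i\le\diam(H)$ and because $k$ points in such a flat are dependent. For the third, let $A$ be an independent $k$-tuple from $H$, and let $U$ be the direction space of $\aff(A)$. Let $g_i\in U$ be the gradient of $\beta_i$, and fix $p\in F$. Every $u\in U$ satisfies $u=\sum_i\langle g_i,u\rangle(a_i-p)$. Let $\Pi$ be the orthogonal projection onto the subspace of $U$ that is orthogonal to $F$. Taking traces gives
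\[
k-1-j\le\operatorname{tr}\Pi=\sum_i\langle g_i,\Pi(a_i-p)\rangle\le r\sum_i1/h_i=r/\rho(A).\qedhere
\]
\end{proof}

The case $j=0$ gives $c$-MEB validity with $c=k/(k-1)=1+O(t/n)$. For that condition alone, the geometric median has a better constant~\cite{Minsker}. The amplified incenter also satisfies convex validity whenever the honest inputs lie in a flat of dimension $k-2$, whatever the ambient dimension, and it degrades gradually as they leave the flat.

Robustness in federated learning is often measured by the variance or by other moments of the honest inputs~\cite{KHJ,NNM,SCV}. These quantities can grow when inputs are deleted, so Definition~\ref{def:V} does not cover them. They are, however, stable under averaging. From here on, $H$ and $H_T$ are tuples, so multiplicities count.

\begin{definition}[Spread]
A tuple $A=(a_b)$ is a \emph{$\Lambda$-average} of $H=(x_i)$ if $a_b=\sum_ip_b(i)x_i$ for probability vectors $p_b$ with $\frac1{|A|}\sum_bp_b(i)\le\Lambda/|H|$ for all $i$. A \emph{spread} assigns to each tuple $H$ a closed convex set $K(H)\ni0$, such that $K(A)\subseteq\Lambda K(H)$ whenever $A$ is a $\Lambda$-average of $H$.
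\end{definition}

By Jensen's inequality, the covariance ellipsoid is a spread. So is a ball whose radius is a fixed multiple of the diameter, of the standard deviation, or of the square root of the largest covariance eigenvalue.

\begin{theorem}\label{thm:spread}
Let $K$ be a spread and $q\ge2$. If an affine rule satisfies $\Conv(H)+K(H)$ for $(q,1)$, then an affine rule satisfies $\Conv(H)+128K(H)$ whenever $n\ge32qt$.
\end{theorem}
\begin{proof}
We may increase $t$ to $\lfloor n/(32q)\rfloor\ge n/(64q)$. Fix the input, and let $\Delta$ be the probability simplex in $\R^n$. For $|T|\le t$, let
\[
Q_T=\Bigl\{p\in\Delta:\ \sum_ip(i)x_i\in\Conv(H_T)+128K(H_T)\Bigr\}.
\]
Suppose that these compact convex sets have no common point. We construct $q$ inputs on which the one-fault rule fails.

Strictly separate $\prod_TQ_T$ from $\{(p,\dots,p):p\in\Delta\}$. After adding constants to the separating functionals, we obtain vectors $F_T\in\R^n$ with $\langle F_T,p\rangle\ge0$ on $Q_T$ and $\sum_TF_T(i)<0$ for all $i$. For $i\notin T$ we have $e_i\in Q_T$, and so $F_T(i)\ge0$. Put $N_i=\sum_TF_T(i)^->\sum_TF_T(i)^+$. Let $U$ consist of the $\lceil n/2\rceil$ indices with the largest $N_i$, and let $L$ consist of the others. Scale all $F_T$ so that $\min_{i\in U}N_i=1$, and put $u_i=\min(1,1/N_i)$.

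The numbers $m_T=\sum_{i\in U}u_iF_T(i)^-$ add up to $|U|$. Draw $T$ with probability $m_T/|U|$, and set $G=tF_T/m_T$. Then
\begin{equation}\label{eq:G}
\sum_{i\in U}u_iG(i)^-=t,\qquad\text{and}\qquad\E\bigl[u_iG(i)^{\pm}\bigr]\le t/|U|\quad\text{for all }i .
\end{equation}
Take $2q$ independent copies $(T_b,G_b)$. Let $\Gamma_b\subseteq T_b$ consist of the $i\in U$ with $G_b(i)<0$ that lie in no $T_c$ with $c\ne b$. Let $\mu$ be the uniform distribution on $L\setminus\bigcup_cT_c$. This set has at least $|L|/2$ elements, because $|L|\ge16qt$. Define
\[
p_b=\frac1t\sum_{i\in\Gamma_b}u_ie_i+\Bigl(1-\frac1t\sum_{i\in\Gamma_b}u_i\Bigr)\mu\ \in\Delta .
\]
For $c\ne b$, the vector $p_b$ vanishes on $T_c$, so $\langle G_c,p_b\rangle\ge0$. Also $\langle G_b,p_b\rangle\ge-1$ by~\eqref{eq:G}. The variable $X_b=1+\sum_c\langle G_c,p_b\rangle$ is therefore nonnegative, and
\[
X_b\le\frac1t\sum_{c\ne b}\sum_{i\in T_c}u_iG_b(i)^-+\frac1t\sum_{c\ne b}\sum_{i\in T_b}u_iG_c(i)^++\frac2{|L|}\sum_c\sum_{i\in L}G_c(i)^+ .
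\]
The three terms bound the negative mass of $G_b$ lost to overlaps, the positive mass of the other $G_c$ on $\Gamma_b$, and the contribution of $\mu$. Let $\sigma=2qt/|U|\le1/8$. By independence and~\eqref{eq:G}, their expectations are at most $\sigma$, $\sigma$ and $2\sigma$. Markov's inequality gives $\Pr[X_b<1]\ge1/2$. Some outcome thus has a set $I$ of $q$ indices with $X_b<1$. Dropping nonnegative terms, we get
\begin{equation}\label{eq:neg}
\sum_{c\in I}\langle G_c,p_b\rangle<0\qquad\text{for all }b\in I .
\end{equation}

Apply the one-fault rule to the points $a_b=\sum_ip_b(i)x_i$ for $b\in I$. By the proof of Lemma~\ref{lem:affine}(b), we may assume that it returns convex coefficients $s_b$. Put $p=\sum_bs_bp_b$. By~\eqref{eq:neg}, some $c\in I$ has $\langle G_c,p\rangle<0$, and so $p\notin Q_{T_c}$.

On the other hand, consider $A=(a_b)_{b\in I\setminus\{c\}}$. Its points are averages of $H_{T_c}$. Since the sets $\Gamma_b$ are disjoint, the mean weight of an index in $U$ is at most $1/(t(q-1))\le128/n$. The mean weight of an index in $L$ is at most $2/|L|\le128/n$. Hence $A$ is a $128$-average of $H_{T_c}$. The output $\sum_ip(i)x_i$ lies in $\Conv(A)+K(A)\subseteq\Conv(H_{T_c})+128K(H_{T_c})$. This means that $p\in Q_{T_c}$, a contradiction.
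\end{proof}

Call $D\ge0$ a \emph{scalar spread} if $D(A)\le\Lambda D(H)$ for every $\Lambda$-average $A$ of $H$. Among these there is again a strongest achievable one, up to constants.

\begin{corollary}
Fix a norm, let $k\ge2$, and let $n\ge32(k+1)t$. There is one rule that guarantees $\dist(y,\Conv H)\le512\,D(H)$ for every scalar spread $D$ such that some rule satisfies $D$-relaxed convex validity for $(k,1)$.
\end{corollary}
\begin{proof}
Let $\bar\rho(H)$ be the supremum of $\rho(A)/\Lambda$ over all $\Lambda\ge1$ and all $k$-tuples $A$ that are $\Lambda$-averages of $H$. Composing averages multiplies their parameters, so $\bar\rho$ is a scalar spread. By Lemma~\ref{lem:incenter}, the incenter satisfies $\bar\rho$-relaxed convex validity for $(k+1,1)$. Theorem~\ref{thm:spread} gives a rule with distance at most $128\bar\rho(H)$.

If a $k$-tuple $A$ is a $\Lambda$-average of $H$, then each $A_{-j}$ is a $2\Lambda$-average of $H$. Run the rule for $D$ on $A$. Lemma~\ref{lem:incenter} gives $\rho(A)/2\le\max_jD(A_{-j})\le2\Lambda D(H)$. Hence $\bar\rho\le4D$.
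\end{proof}

\section{Conclusion}

\noindent\textbf{Summary.}
To assess a monotone, coordinate-free validity condition, it is enough to study one Byzantine client. That case determines the resilience up to a factor of $4$, and an efficient one-fault rule yields an efficient rule for many faults with the same valid region. For distances to the honest hull, the reduction identifies the strongest achievable guarantee in every norm. Since the amplified rules are deterministic and $n>3t$, they also give exact agreement in synchronous networks without a server, once the inputs have been distributed by Byzantine broadcast~\cite{LSP}.

\noindent\textbf{Limitations.}
The best constant in Theorem~\ref{thm:amp} lies between $2$ and $4$, and we have not determined it. The reduction does not reach the honest-majority threshold $n>2t$, where arguments specific to balls~\cite{CMMS,MS} remain necessary. It does not cover exact MEB validity, which is not monotone, or non-affine rules for conditions that depend on coordinates. Theorem~\ref{thm:spread} is an existence result with unoptimized constants. Finally, Algorithm~\ref{alg:amp} is polynomial but far from linear time, and we have not evaluated it in training.

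\end{document}
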